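# Stationary Markov chains in the second Wiener chaos: AR(1) processes, their time reversals, and Gaussian squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine all real-valued stationary Markov chains that live in the second Wiener chaos. Apart from the degenerate chains $X_n=(\pm1)^nX_0$, they are the AR(1) processes driven by second-chaos white noise, their time reversals, and multiples of the centered squared norms of isotropic Gaussian AR(1) processes. No reversibility, mixing, regression or finite-rank assumption is made. We deduce a second-chaos analogue of Doob's theorem: a stationary, mean-square continuous Markov process in this chaos is either constant in time, or a multiple of the centered squared norm of an isotropic Ornstein–Uhlenbeck process. We also characterize the conditional independence of two double Wiener integrals given a third one whose kernel is indefinite.

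**Key words**: Markov property; conditional independence; Craig's theorem; quadratic forms; time series; Wiener chaos

## 1 Introduction

Among stationary Gaussian sequences, the autoregressive model of order one is singled out by the Markov property alone. Douissi, Es-Sebaiy, Alshahrani and Viens [7] studied its counterpart in the second Wiener chaos which, after centering, reads
$$X_n=aX_{n-1}+\varepsilon_n,\qquad \varepsilon_n=\sum_{\delta\ge1}\sigma_\delta(Z_{n,\delta}^2-1). \tag{1}$$
Here $|a|<1$, $0<\sum\sigma_\delta^2<\infty$, and the $Z_{n,\delta}$ are independent standard normal variables. The model accommodates chi-squared, exponential, product-normal and Gumbel innovations. Its appeal is that the whole process lies in one chaos, so that the Malliavin–Stein method applies to its statistics.

In this paper we ask how much is lost by restricting attention to (1). **Which stationary Markov processes live in the second Wiener chaos?** We first review related characterizations, and then describe the answer.

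### 1.1 Characterizing stationary Markov processes: historical and recent context

Doob [6] proved that a stationary, mean-square continuous Gaussian Markov process is an Ornstein–Uhlenbeck process, unless it is constant in time. Brown, Ernst, Shepp and Wolpert [2] treated Gaussian processes that are Markov jointly with their derivatives. For stable processes, Adler, Cambanis and Samorodnitsky [1] showed that the Ornstein–Uhlenbeck process differs from its time reversal, a feature that reappears below.

Prescribing a marginal law and an autocorrelation is far from enough. Wolpert [16] describes several different stationary Markov processes with the same gamma marginal and the same exponential correlation. Many classification results therefore start from an assumption on the transition kernel. Examples are polynomial conditional moments in Bryc [3], and an exponential-affine conditional Laplace transform in Darolles, Gourieroux and Jasiak [5]. For squares of Gaussian processes, conditional Laplace transforms are explicit and of this affine form; see Eisenbaum and Kaspi [8, Proposition 2.3].

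For a general double integral there is no such formula, since one is conditioning a Gaussian measure on an anisotropic and possibly infinite-dimensional quadric. Unconditional independence is settled by the Craig–Sakamoto theorem [4] and its extension by Üstünel and Zakai [15]. We know of no earlier characterization of conditional independence, or of the Markov property, for general double integrals.

### 1.2 Markov processes in the second chaos

Our main result, Theorem 7, says that a real-valued stationary Markov chain in the second chaos is one of the following: the model (1), its time reversal, a centered and scaled squared norm of an isotropic Gaussian AR(1) process, or $X_n=(\pm1)^nX_0$. The hypothesis is a joint one: all the $X_n$ are double integrals with respect to the same Gaussian process. The affine form of the kernel, in at least one direction of time, is part of the conclusion.

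In [7, Section 1.2], the authors express the belief that (1) has no diffusion-type counterpart in continuous time within the second chaos. Theorem 12 proves a precise version of this. No stationary, mean-square continuous Markov process in the second chaos has (1) as its sampled sequence.

The classification also restricts the mean-reversion parameter. For example, a stationary second-chaos Markov chain with centered Gumbel marginal and lag-one correlation $a\in(0,1)$ exists exactly when $1/a$ is an integer.

The proofs rest on the behavior of conditional Laplace transforms when the present value tends to infinity. Conditional independence makes their exponential rates and their polynomial corrections additive. These quantities are extreme eigenvalues of an operator pencil and their multiplicities, and can be studied by convexity.

Section 2 collects facts on double integrals, and Section 3 presents the models. Section 4 proves the additivity just described, which Section 5 applies to conditional independence. Section 6 establishes the classification. Section 7 gives the applications.

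## 2 Preliminaries

Let $G$ be an isonormal Gaussian process over a real separable Hilbert space $\mathcal H$. Let $\mathcal S$ be the space of symmetric Hilbert–Schmidt operators on $\mathcal H$, with norm $\|\cdot\|_2$. We write $A[v]=\langle Av,v\rangle$, and $A>0$ if $A[v]>0$ for all $v\neq0$. If $A>0$ and $A-I$ is compact, then $A$ is invertible. An operator in $\mathcal S$ is *indefinite* if it has eigenvalues of both signs. See [10, Chapter 6] and [12, Section 2.7.4] for background.

• **The second chaos.** It consists of the variables
$$Q_A=\sum_j\lambda_j\big(G(e_j)^2-1\big),\qquad A\in\mathcal S,$$
where $(e_j)$ is an orthonormal basis with $Ae_j=\lambda_je_j$. The map $A\mapsto Q_A$ is linear, and $\mathbf E[Q_AQ_B]=2\operatorname{tr}(AB)$. If $A\ne0$, then $Q_A$ has a density.

• **Laplace transforms.** The quantity $L(A):=\mathbf E e^{Q_A}$ is finite if and only if $I-2A>0$, and then
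$$L(A)=\prod_j(1-2\lambda_j)^{-1/2}e^{-\lambda_j}. \tag{2}$$
The law of $Q_A$ determines the nonzero $\lambda_j$ with their multiplicities. We call them the *coefficients* of that law. In particular, if $(Q_{A_n})$ is stationary, the nonzero eigenvalues of a finite sum $\sum_kt_kA_{k+n}$ do not depend on $n$.

• **Tilting.** Let $I-2A>0$ and $R=(I-2A)^{-1}$. Under the probability $e^{Q_A}\mathbf P/L(A)$, the process $G$ is centered Gaussian with covariance $R$. Hence, under this probability, $Q_D$ has the law that
$$Q_{R^{1/2}DR^{1/2}}+\operatorname{tr}\big((R-I)D\big) \tag{3}$$
has under $\mathbf P$.

• **Independence** [4, 15]. The variables $Q_A$ and $Q_B$ are independent if and only if $AB=0$.

• **Perturbation of eigenvalues.** By Rellich's theorem [11, Chapters II and VII], an isolated eigenvalue of multiplicity $m$ of an analytic family of bounded symmetric operators continues locally as $m$ real-analytic eigenvalue branches. By the Hoffman–Wielandt inequality, the decreasingly ordered eigenvalues of nonnegative $A,D\in\mathcal S$ satisfy $\sum_j(\lambda_j(A)-\lambda_j(D))^2\le\|A-D\|_2^2$.

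## 3 The models

### 3.1 Definition

A *second-chaos process* is a family $X_t=Q_{A_t}$, with $A_t\in\mathcal S\setminus\{0\}$, indexed by $\mathbb Z$ or $\mathbb R$. Stationarity is meant in law. The Markov property means that the past and future of $X$ are conditionally independent given its present value.

The following are stationary second-chaos Markov chains.

- **(M1)** The stationary solution $X_n=\sum_{k\ge0}a^k\varepsilon_{n-k}$ of (1), with $|a|<1$.
- **(M2)** Its time reversal $X_n=\sum_{k\ge0}a^k\varepsilon_{n+k}$.
- **(M3)** $X_n=\sigma(|U_n|^2-d)$, where $\sigma\ne0$, $d\ge1$ is an integer, and the $d$ coordinates of $U$ are independent centered stationary Gaussian sequences with covariance $a^{|k|/2}$, $0<a<1$.
- **(M4)** $X_n=a^nX_0$ with $a=\pm1$, where $X_0$ has a symmetric law if $a=-1$.

Up to centering and sign, (M3) is an autoregressive gamma process [9]. It is Markov because, by rotation invariance, the law of $|U_1|$ given $U_0$ depends only on $|U_0|$.

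All four models have autocorrelation $a^{|k|}$. For $0<|a|<1$, the first three are distinguished by the pair of joint cumulants $\kappa(X_0,X_0,X_0,X_1)$ and $\kappa(X_0,X_1,X_1,X_1)$. After division by $\kappa_4(X_0)>0$, this pair equals $(a,a^3)$, $(a^3,a)$ and $(a,a)$ respectively.

### 3.2 Conditional Laplace transforms

Fix $B\in\mathcal S$ with at least one positive eigenvalue. The variable $Q_B$ will play the role of the present. For $W\in\mathcal S$, set
$$\phi_W(x)=\mathbf E[e^{Q_W}\mid Q_B=x],\qquad N(W,z)=I-2W-2zB,\qquad J(W)=\{z\in\mathbb R:N(W,z)>0\}. \tag{4}$$
We call $W$ *admissible* if $J(W)\neq\emptyset$. In that case $\phi_W(Q_B)<\infty$ almost surely, and $J(W)$ is an interval $(z_-(W),z_+(W))$.

The set of pairs $(W,z)$ with $N(W,z)>0$ is open and convex. Hence the admissible operators form an open convex set, on which $z_+$ is finite, concave and continuous. If $B\ge0$, then $z_-=-\infty$. Otherwise $z_-$ is finite, convex and continuous.

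The operator $N(W,z_+(W))$ is nonnegative, with a kernel of finite dimension $m(W)\ge1$. The form $B[\cdot]$ is positive definite on this kernel. We write $\zeta=z_+(0)$ and $m_0=m(0)$. Thus $1/(2\zeta)$ is the largest eigenvalue of $B$, and its eigenspace $\mathcal E$ has dimension $m_0$.

## 4 Asymptotics of the conditional Laplace transforms

### 4.1 Behavior at infinity

**Lemma 1.** *If $W$ is admissible, there are $c(W)\in(0,\infty)$ and a version of $\phi_W$ such that*
$$\phi_W(x)\sim c(W)\,x^{(m(W)-m_0)/2}\,e^{(\zeta-z_+(W))x},\qquad x\to+\infty .$$

**Proof.** Let $D\in\mathcal S$ have largest eigenvalue $\lambda>0$, of multiplicity $m$. We first check that the density of $Q_D$ is equivalent to a positive multiple of $x^{m/2-1}e^{-x/(2\lambda)}$. For positive forms this goes back to Zolotarev [17].

Write $Q_D=\lambda\chi^2_m+Y$, where $Y$ is independent of $\chi_m^2$ and $\mathbf Ee^{\theta Y}<\infty$ for some $\theta>1/(2\lambda)$. If $f$ is the density of $\lambda\chi_m^2$, that of $Q_D$ is $\mathbf Ef(x-Y)$. For $x\ge1$ and $Y\le x-1$ we have $f(x-Y)/f(x)\le(1+|Y|)^{m/2}e^{Y/(2\lambda)}$. By dominated convergence,
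$$\mathbf E[f(x-Y);\,Y\le x-1]\sim f(x)\,\mathbf Ee^{Y/(2\lambda)}.$$

If $Y$ is constant, the remaining term vanishes for large $x$. Otherwise it is at most $\sup_{y>x-1}q(y)$, where $q$ is the density of $Y$. By (3), $e^{\theta y}q(y)$ is a multiple of a translated second-chaos density. Every such density is bounded outside a compact set. Indeed, this is explicit in rank one, it passes to rank two by convolution, and in rank at least three the characteristic function is integrable. So the remaining term is $O(e^{-\theta x})$, which is negligible.

Now take $z\in J(W)$, let $R=N(W,z)^{-1}$ and $D=R^{1/2}BR^{1/2}$, and let $p$ be the density of $Q_B$. By (3), $e^{zx}\phi_W(x)p(x)$ is a multiple of the density of a translate of $Q_D$. Since
$$N(W,z+t)=R^{-1/2}(I-2tD)R^{-1/2},$$
the largest eigenvalue of $D$ is $1/(2(z_+(W)-z))$, with multiplicity $m(W)$. Therefore $\phi_W(x)p(x)$ is equivalent to a positive multiple of $x^{m(W)/2-1}e^{-z_+(W)x}$. Divide by the same relation for $W=0$. ∎

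### 4.2 Finiteness and additivity

**Lemma 2.** *If $\phi_{\theta W}(Q_B)<\infty$ almost surely for some $\theta>1$, then $W$ is admissible.*

**Proof.** Let $M=I-2\theta W$. We claim that $M[v]\ge0$ whenever $B[v]=0$.

Suppose instead that $\|v\|=1$, $B[v]=0$ and $b:=-M[v]/2>0$. Put $T=G(v)$ and $\ell=2G(Bv)$. Then
$$Q_B=T\ell+Y,\qquad Q_{\theta W}-T^2/2=bT^2+T\ell'+Y',$$
with $(\ell,\ell',Y,Y')$ independent of $T$. If $Bv=0$, integration in $T$ gives $\phi_{\theta W}=\infty$, a contradiction. If $Bv\ne0$, the measure $\mathbf E[e^{Q_{\theta W}};Q_B\in dx]$ has density
$$\frac1{\sqrt{2\pi}}\,\mathbf E\Big[\frac1{|\ell|}\exp\Big(b\frac{(x-Y)^2}{\ell^2}+\frac{x-Y}{\ell}\,\ell'+Y'\Big)\Big].$$
Condition on the restriction of $G$ to $\{v,Bv\}^\perp$. Then $Y,\ell',Y'$ are polynomials in the Gaussian variable $\ell$. Let $Y_0$ be the value of $Y$ at $\ell=0$. On $\{Y_0\neq x\}$, the integral in $\ell$ diverges at $0$. So the density is infinite for all but at most one $x$, again a contradiction. This proves the claim.

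Suppose $B\ge0$ and $W$ is not admissible. Then there are unit vectors $v_k$ with $1-2W[v_k]+2kB[v_k]\le0$. Since $B$ and $W$ are compact, a weak limit point $v$ satisfies $B[v]=0$ and $2W[v]\ge1\ge\|v\|^2$. Thus $M[v]<0$, contrary to the claim.

If $B$ is indefinite, we use the classical argument for Finsler's lemma. Let $B[v]>0>B[w]$ and $r=M[v]/B[v]$. The polynomial $\tau\mapsto(M-rB)[v+\tau w]$ vanishes at $0$. By the claim, it is nonnegative at the two roots of $B[v+\tau w]$, which have opposite signs. So its coefficient of $\tau^2$ is nonnegative, that is, $M[w]/B[w]\le M[v]/B[v]$. Choose $r_0$ between the supremum of the left side and the infimum of the right side. Then $M-r_0B\ge0$, and hence $I-2W-(r_0/\theta)B\ge(1-1/\theta)I$. ∎

**Proposition 3.** *Let $V,W$ be admissible, with $Q_V$ and $Q_W$ conditionally independent given $Q_B$. Then $V+W$ is admissible, and*
$$z_+(V+W)=z_+(V)+z_+(W)-\zeta,\qquad m(V+W)=m(V)+m(W)-m_0. \tag{5}$$
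*If $B$ is indefinite, then also $z_-(V+W)=z_-(V)+z_-(W)-z_-(0)$.*

**Proof.** For every $\theta$, we have $\phi_{\theta(V+W)}=\phi_{\theta V}\phi_{\theta W}$ almost surely. For $\theta>1$ close to $1$ the right side is finite, so Lemma 2 applies. Then take $\theta=1$ and compare the asymptotics given by Lemma 1. For $z_-$, replace $B$ by $-B$. ∎

## 5 Conditional independence of double integrals

Suppose that $Q_A$ and $Q_C$ are conditionally independent given $Q_B$. We first remove the parts of $A$ and $C$ that interact with nothing else.

Let $\mathcal H_A$ be the closed span of the eigenvectors of $A$ that have a nonzero eigenvalue and lie in $\ker B\cap\ker C$. Define $\mathcal H_C$ symmetrically. These two spaces are orthogonal, and invariant under $A$, $B$ and $C$. Write $A=A'+A''$ and $C=C'+C''$, where $A''$ is the part of $A$ on $\mathcal H_A$ and $C''$ is the part of $C$ on $\mathcal H_C$.

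Then $Q_{A''}$, $Q_{C''}$ and $(Q_{A'},Q_B,Q_{C'})$ are independent. Thus $\phi_{sA+uC}=L(sA'')L(uC'')\phi_{sA'+uC'}$ for small $s,u$, and so $Q_{A'}$ and $Q_{C'}$ are still conditionally independent given $Q_B$. For the triple $(A',B,C')$, the two spaces defined above are trivial. We call such a triple *reduced*.

**Lemma 4.** *Let $(A,B,C)$ be a reduced triple, and let $s^*$ be a finite endpoint of the open interval $I_A=\{s:sA\text{ is admissible}\}$. If $s_k\in I_A$ and $s_k\to s^*$, then $\bigcap_kJ(s_kA)$ has empty interior.*

**Proof.** Suppose $z_0$ is an interior point. By Proposition 3 and the continuity of $u\mapsto z_\pm(uC)$, there is a neighborhood of $(0,z_0)$, independent of $k$, on which $N(s_kA+uC,z)>0$. Hence $N(s^*A+uC,z)\ge0$ for $(u,z)$ in this neighborhood.

Since $s^*A$ is not admissible, $N(s^*A,z_0)v=0$ for some $v\neq0$. The affine function $(u,z)\mapsto N(s^*A+uC,z)[v]$ has an interior minimum equal to $0$, so it vanishes identically. By nonnegativity, $N(s^*A+uC,z)v=0$ throughout the neighborhood. Thus $Bv=Cv=0$ and $2s^*Av=v$, which is impossible in a reduced triple. ∎

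### 5.1 Indefinite conditioning variable

**Theorem 5.** *Let $A,B,C\in\mathcal S$, with $B$ indefinite. Then $Q_A$ and $Q_C$ are conditionally independent given $Q_B$ if and only if, for some $a\in\mathbb R$,*
$$(C-aB)A=(C-aB)B=0\qquad\text{or}\qquad(A-aB)C=(A-aB)B=0 .$$

**Proof.** Under the first condition, $Q_C-aQ_B$ is independent of $(Q_A,Q_B)$, which gives conditional independence. The second condition is symmetric.

For the converse, it suffices to show that in a reduced triple $A$ or $C$ is a multiple of $B$. Let $w=z_+-z_-$, a positive concave function.

Suppose that $I_A$ and $I_C$ have finite endpoints $s^*$ and $u^*$. As $B$ is indefinite, the intervals $J(sA)$ stay in a bounded set when $s\to s^*$. Lemma 4 therefore gives $w(sA)\to0$. Likewise $w(uC)\to0$ as $u\to u^*$. But Proposition 3 then yields
$$0<w(sA+uC)=w(sA)+w(uC)-w(0)\longrightarrow-w(0)<0,$$
a contradiction.

So one of the two intervals, say $I_C$, is $\mathbb R$. The positive concave function $u\mapsto w(uC)$ is then constant. Since $z_+$ is concave and $z_-$ is convex, we get $z_\pm(uC)=z_\pm(0)-au$ for some $a$. Hence $-au\in J(uC)$, that is, $I-2u(C-aB)>0$, for all real $u$. This forces $C=aB$. ∎

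Three consecutive values of (M3) show that indefiniteness cannot be dropped.

### 5.2 Nonnegative kernels

**Proposition 6.** *Let $A,B,C\ge0$, with $Q_A$ and $Q_C$ conditionally independent given $Q_B$. If $A$ and $C$ both vanish on the top eigenspace $\mathcal E$ of $B$, then $AB=0$ or $CB=0$.*

**Proof.** Reduction preserves the hypotheses. We may thus assume that the triple is reduced, with $A\ne0$ and $C\ne0$, and look for a contradiction.

Let $N_0=I-2\zeta B$, whose kernel is $\mathcal E$, and let
$$s^*=\max\{s:N_0-2sA\ge0\}\in(0,\infty).$$
For $0\le s<s^*$, the operator $N_0-2sA$ dominates $(1-s/s^*)N_0$ and has kernel $\mathcal E$. So $J(sA)=(-\infty,\zeta)$. By Lemma 4, $s^*A$ is admissible, and $z_+(s^*A)=\zeta$ by continuity. By maximality of $s^*$, the space $K_A=\ker(N_0-2s^*A)$ strictly contains $\mathcal E$. In particular $A$ does not vanish on $K_A$. Define $u^*$ and $K_C$ in the same way, and put $W=s^*A+u^*C$.

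By (5), $z_+(W)=\zeta$, and $K=\ker N(W,\zeta)$ has dimension $\dim K_A+\dim K_C-m_0$. For $v\in K_A$ we have
$$0\le N(W,\zeta)[v]=-2u^*C[v],$$
so $Cv=0$ and $v\in K$. Similarly $A$ vanishes on $K_C$, and $K_C\subset K$. It follows that $K_A\cap K_C=\mathcal E$. Counting dimensions gives $K=K_A+K_C$.

Let $\alpha>0$ and $\gamma>0$ be the maxima of $A[v]/B[v]$ and $C[v]/B[v]$ on $K\setminus\{0\}$. We show that one vector attains both. For small $h>0$, write
$$z_+((s^*+h)A)=\zeta-\alpha_h,\qquad z_+((u^*+h)C)=\zeta-\gamma_h .$$
By (5), the three operators
$$N(W+hA,\zeta-\alpha_h),\qquad N(W+hC,\zeta-\gamma_h),\qquad N(W+hA+hC,\zeta-\alpha_h-\gamma_h)$$
are nonnegative and singular. Testing the first two on $K$ gives $\alpha_h\ge h\alpha$ and $\gamma_h\ge h\gamma$. Testing them on a unit vector $v_h$ in the kernel of the third gives $hC[v_h]\ge\gamma_hB[v_h]$ and $hA[v_h]\ge\alpha_hB[v_h]$.

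As $h\to0$, we have $v_h=2(W+\zeta B)v_h+o(1)$. By compactness, a subsequence converges in norm to a unit vector $v\in K$. This vector attains both maxima, and hence
$$\langle Av,y\rangle=\alpha\langle Bv,y\rangle,\qquad\langle Cv,y\rangle=\gamma\langle Bv,y\rangle\qquad(y\in K).$$
The first identity gives $Bv\perp K_C$, and the second gives $Bv\perp K_A$. So $B[v]=0$, whereas $B$ is positive definite on $K$. ∎

## 6 Classification of the stationary Markov chains

**Theorem 7.** *A stationary second-chaos process $(X_n)_{n\in\mathbb Z}$ is Markov if and only if it has the law of one of the models (M1)–(M4).*

**Remark 8.** Section 5 leaves the case of semidefinite kernels in which a large present value affects a neighboring value. There Lemma 1 describes the transition kernel only at infinity. The key step is Step 4 of the next proof, where tilting by the remote past turns this asymptotic description into an exact identity.

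In the two lemmas below, $X_n=Q_{A_n}$ is a stationary Markov chain with $A_0\ge0$, so that all the $A_n$ are nonnegative. We use the notation of Section 3.2 with $B=A_0$, and write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $A_0$.

**Lemma 9.** *Assume that $A_1\ne A_0$ and that $A_1$ does not vanish on $\mathcal E$. Then there is $\eta\in(0,\zeta/2)$ such that, for $0<u<\eta$,*
$$\mathbf E[e^{uX_1}\mid X_0]=c(u)\,e^{g(u)X_0}\quad\text{a.s.}, \tag{6}$$
*with constants $c(u)>0$ and $0<g(u)\le u$.*

**Proof.** *Step 1: composition of critical values.* For $n\ge1$ and $0<u<\zeta$, let $t_n(u)=z_+(uA_n)>0$ and $m_n(u)=m(uA_n)$. Thus $t_n(u)$ is the unique $t>0$ for which $I-2tA_0-2uA_n$ is nonnegative and singular, and $m_n(u)$ is the dimension of its kernel.

Put $g(u)=\zeta-t_1(u)$. Testing on $\mathcal E$ gives $g(u)>0$. Since $A_0$ and $A_1$ have norm $1/(2\zeta)$, we have $I-2(\zeta-u)A_0-2uA_1\ge0$, so $g(u)\le u$.

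Suppose $0<v<\zeta$ and $t_n(v)<\zeta$, and let $V=t_n(v)A_{-n}$. Then $0\in J(V)$, and by stationarity $z_+(V)=v$ and $m(V)=m_n(v)$. Since $X_{-n}$ and $X_1$ are conditionally independent given $X_0$, (5) gives
$$z_+(V+uA_1)=v-g(u),\qquad m(V+uA_1)=m_n(v)+m_1(u)-m_0. \tag{7}$$
For $v=g(u)$, this says that $I-2t_n(g(u))A_{-n}-2uA_1$ is nonnegative and singular. By stationarity and induction on $n$, we obtain $t_n<\zeta$ on $(0,\zeta)$ for all $n$, together with
$$t_{n+1}(u)=t_n(g(u)),\qquad m_{n+1}(u)=m_n(g(u))+m_1(u)-m_0. \tag{8}$$

*Step 2: the top eigenvalue does not split.* The integer $m_1(u)$ is the multiplicity of the largest eigenvalue of $(I-2uA_1)^{-1/2}A_0(I-2uA_1)^{-1/2}$. By Rellich's theorem, it equals a constant $m'\le m_0$ on some interval $(0,2\eta)$ with $2\eta<\zeta$. This interval is invariant under $g$. So (8) gives $1\le m_n(u)=m_0-n(m_0-m')$ for all $n$. Hence $m_n=m_0$ on $(0,2\eta)$ for all $n$.

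In particular, by Lemma 1, for $0<u<2\eta$,
$$\psi_u(x):=\phi_{uA_1}(x)e^{-g(u)x}\longrightarrow c(u)\in(0,\infty)\qquad(x\to+\infty). \tag{9}$$

*Step 3: decorrelation.* By the mean ergodic theorem, the Cesàro averages of $(X_n)_{n\ge1}$ and of $(X_{-n})_{n\ge1}$ converge in $L^2$ to the same shift-invariant variable $Y$, which lies in the second chaos. Being measurable with respect to both the past and the future, $Y$ is conditionally independent of itself given $X_0$. So $Y$ is a function of $X_0$.

Take an orthonormal eigenbasis $(e_j)$ of $A_0$. Then $Y$ is invariant under each sign change $G(e_j)\mapsto-G(e_j)$, so its kernel is diagonal in this basis. If this kernel were not a multiple of $A_0$, conditioning on all but two suitable coordinates would show that $(X_0,Y)$ has a density on $\mathbb R^2$. That is impossible for a law carried by a graph. Thus $Y=bX_0$ for some $b$. Shift invariance gives $bX_0=bX_1$, so $b=0$.

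The nonnegative numbers $\mathbf E[X_{-n}(X_0+X_1)]$ therefore tend to $0$ in the Cesàro sense. Moreover $\|A_kA_{-n}\|_2^2\le\lambda_1^2\operatorname{tr}(A_kA_{-n})$. So, along a subsequence,
$$\operatorname{tr}(A_kA_{-n})\to0,\qquad\|A_kA_{-n}\|_2\to0\qquad(k=0,1). \tag{10}$$

*Step 4: tilting by the remote past.* Fix $u,z\in(0,\eta)$ and $n\ge1$. Set
$$v=z+g(u),\qquad t^*=t_n(v),\qquad W_1=zA_0+uA_1,\qquad W_2=vA_0 .$$
For $i=1,2$ we have $I-2W_i>0$. By (7) and Step 2, both operators $I-2t^*A_{-n}-2W_i$ are nonnegative, with kernels of dimension $m_0$.

By the Markov property, for $0<t<t^*$,
$$\frac{L(tA_{-n}+W_1)}{L(tA_{-n}+W_2)}=\frac{\mathbf E[e^{tX_{-n}+vX_0}\,\psi_u(X_0)]}{\mathbf E[e^{tX_{-n}+vX_0}]}. \tag{11}$$
As $t\uparrow t^*$, the denominator tends to infinity. For fixed $x_0$, the event $\{X_0\le x_0\}$ contributes at most $e^{zx_0}L(tA_{-n}+uA_1)$ to the numerator, and at most $e^{vx_0}L(tA_{-n})$ to the denominator. Both quantities stay bounded, because $z_+(t^*A_{-n}+uA_1)=z>0$ and $t^*<\zeta$. By (9), the ratio (11) tends to $c(u)$.

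We now compute this limit in a second way. Let $R_i=(I-2W_i)^{-1}$ and $D_{i,n}=R_i^{1/2}A_{-n}R_i^{1/2}$. By (3),
$$L(tA_{-n}+W_i)=L(W_i)\,e^{t\operatorname{tr}((R_i-I)A_{-n})}\,L(tD_{i,n}).$$
Both operators $D_{i,n}$ have largest eigenvalue $1/(2t^*)$, with multiplicity $m_0$. The corresponding factors of (2) cancel in (11). Therefore
$$c(u)=\frac{L(W_1)}{L(W_2)}\cdot\frac{\Pi_{1,n}}{\Pi_{2,n}},\qquad\Pi_{i,n}=e^{t^*\operatorname{tr}((R_i-I)A_{-n})}\prod_{j>m_0}\frac{e^{-t^*\lambda_j(D_{i,n})}}{\sqrt{1-2t^*\lambda_j(D_{i,n})}} .$$

Let $n\to\infty$ along the subsequence of (10). Since $R_i-I=2W_i+4W_iR_iW_i$, the traces above tend to $0$. Since $R_i^{1/2}-I$ is a bounded operator times $W_i$, we also have $\|D_{i,n}-A_{-n}\|_2\to0$. By the Hoffman–Wielandt inequality, $(\lambda_j(D_{i,n}))_j\to(\lambda_j)_j$ in $\ell^2$, and in particular $t^*\to\zeta$. So $\Pi_{1,n}$ and $\Pi_{2,n}$ have the same limit in $(0,\infty)$.

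We conclude that $L(W_1)=c(u)L(W_2)$, that is,
$$\mathbf E[e^{zX_0}\phi_{uA_1}(X_0)]=c(u)\,\mathbf E[e^{zX_0}e^{g(u)X_0}],\qquad0<z<\eta .$$
Uniqueness of Laplace transforms gives (6). ∎

**Lemma 10.** *If the conclusion of Lemma 9 holds, then either $X_1-aX_0$ is independent of $X_0$ for some $a$, or $(X_0,X_1)$ has the same law as in a model (M3).*

**Proof.** If $g(u)=au$ on $(0,\eta)$, the conditional Laplace transform of $X_1-aX_0$ given $X_0$ is deterministic on that interval. This gives the first alternative. Assume from now on that $g$ is not linear.

If $\sum\lambda_j=\infty$, the support of $X_0$ is unbounded in both directions. Convexity of $u\mapsto\log c(u)+g(u)X_0$ then makes $g$ both convex and concave. Since $g(0+)=0$, it would be linear. So $B=A_0$ and $C=A_1$ are trace class.

Define the entire functions
$$F(z,u)=\det(I-2zB-2uC),\qquad F_0(z)=F(z,0)=F(0,z)=\prod_j(1-2z\lambda_j).$$
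By (2), $F^{-1/2}$ is the Laplace transform of $(X_0+\operatorname{tr}B,\,X_1+\operatorname{tr}B)$. Hence (6), and analytic continuation in $z$, give numbers $k(u)>0$ with
$$F(z,u)=k(u)F_0(z+g(u)),\qquad z\in\mathbb C,\ 0<u<\eta. \tag{12}$$

To identify $k$ and $g$, take $z<0$ and put $R_z=(I-2zB)^{-1}$ and $C_z=C^{1/2}R_zC^{1/2}$. Dividing (12) by $F_0(z)$ gives
$$\det(I-2uC_z)=k(u)\det(I-2g(u)BR_z).$$
As $z\to-\infty$, we have $\operatorname{tr}(BR_z)\to0$. Also $C_z$ decreases, in trace norm, to $C_\infty=C^{1/2}PC^{1/2}$, where $P$ is the projection onto $\ker B$. Thus $k(u)=\det(I-2uC_\infty)$, which extends to an entire function.

Divide by $k(u)$, and use $\log\det(I-T)\sim-\operatorname{tr}T$ for $T\ge0$ with $\operatorname{tr}T\to0$. We find
$$g(u)=u\lim_{z\to-\infty}\frac{\operatorname{tr}\big((I-2uC_\infty)^{-1}(C_z-C_\infty)\big)}{\operatorname{tr}(BR_z)} .$$
Since $C_z\ge C_\infty$, the fraction equals $\int(1-2u\mu)^{-1}\nu_z(d\mu)$ for a positive measure $\nu_z$ on the spectrum of $C_\infty$, independent of $u$. The integrand is at least $1$, so the masses of the $\nu_z$ stay bounded. A weak limit point $\nu$ satisfies
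$$g(u)=u\int\frac{\nu(d\mu)}{1-2u\mu}.$$
The spectrum of $C_\infty$ can accumulate only at $0$. So $g$ extends to a meromorphic function on $\mathbb C$, with simple poles. Since $g$ is not linear, it has a pole $1/(2\mu)$, with $\mu>0$.

At $z=0$, (12) extends to
$$F_0(u)=k(u)F_0(g(u)). \tag{13}$$
Thus $F_0\circ g$ is meromorphic at the pole of $g$, which forces $F_0$ to be a polynomial. Its degree $d$ is the common rank of $B$ and $C$. Then $k$ is a polynomial of degree at most $d$, and by (13) it vanishes to order at least $d$ at every pole of $g$. Therefore $k(u)=(1-2\mu u)^d$, and $g$ has only one pole. By (13) again, $g$ is bounded at infinity, so $\nu(\{0\})=0$. Hence $g(u)=au/(1-2\mu u)$ for some $a>0$.

Now (13) reads
$$\prod_{j\le d}(1-2u\lambda_j)=\prod_{j\le d}\big(1-2u(\mu+a\lambda_j)\big).$$
Comparing the ordered roots gives $\lambda_j=\mu+a\lambda_j$ for each $j\le d$. So $a<1$, and all these $\lambda_j$ equal $\sigma:=\mu/(1-a)$. Finally, (12) becomes
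$$F(z,u)=\big((1-2\sigma z)(1-2\sigma u)-4a\sigma^2zu\big)^d,$$
which is the determinant associated with $(\sigma|U_0|^2,\sigma|U_1|^2)$ in (M3). ∎

**Proof of Theorem 7.** Sufficiency was noted in Section 3.1. Let $X_n=Q_{A_n}$ be stationary and Markov. The hypotheses and the list of models are invariant under time reversal and under $X\mapsto-X$. Up to these operations, one of the following cases occurs.

1. $A_0$ is indefinite. Theorem 5, applied to $(A_{-1},A_0,A_1)$, shows that $X_1-aX_0$ is independent of $X_0$ for some $a$, possibly after time reversal.
2. $A_0\ge0$, and $A_{-1}$ and $A_1$ both vanish on $\mathcal E$. Proposition 6 and stationarity show that $X_1$ is independent of $X_0$.
3. $A_0\ge0$, and $A_1$ does not vanish on $\mathcal E$. Then either $X_1=X_0$, or Lemmas 9 and 10 apply.

The law of a stationary Markov chain is determined by that of $(X_0,X_1)$. So either $X$ has the law of (M3), or $\varepsilon_n:=X_n-aX_{n-1}$ is independent of $X_{n-1}$ for some $a$.

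In the latter case, the Markov property makes $\varepsilon_n$ independent of $(X_k)_{k<n}$. The $\varepsilon_n$ are therefore i.i.d. elements of the second chaos, with variance $(1-a^2)\operatorname{Var}X_0$. This is (M1) if $|a|<1$, and (M4) if $|a|=1$. ∎

## 7 Application: mean reversion and continuous-time interpolation

### 7.1 Possible values of the mean-reversion parameter

**Corollary 11.** *Consider a nondegenerate second-chaos law with multiset of coefficients $\Lambda$, and let $0<|a|<1$. A stationary second-chaos Markov chain with this marginal and lag-one correlation $a$ exists if and only if either $a\Lambda\subset\Lambda$ as multisets, or $a>0$ and all elements of $\Lambda$ are equal.*

**Proof.** The second condition describes (M3). In (M1) and (M2), $\Lambda$ is the union, with multiplicities, of $a\Lambda$ and the coefficients of the noise. Conversely, if $a\Lambda\subset\Lambda$, the given law is invariant for (1) with noise coefficients $\Lambda\setminus a\Lambda$. Theorem 7 excludes any other chain. ∎

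The laws used as noises in [7] behave quite differently when used as marginals. In these examples we keep $0<|a|<1$.

- For a centered chi-squared or exponential marginal, the possible values are $a\in(0,1)$, and (M3) is the only chain.
- For a product-normal marginal, $\Lambda=\{\sigma,-\sigma\}$, and no value of $a$ is possible.
- For the centered Gumbel law, $\Lambda$ consists of two copies of each $1/(2j)$, $j\ge1$ (see [7, Section 1.2]). The possible values are $a=1/2,1/3,\dots$. Thus the AR(1) process with Gumbel marginals of [14], which exists for all $a\in(0,1)$, has after centering the law of a second-chaos process exactly when $1/a$ is an integer.

### 7.2 Doob's theorem in the second chaos

**Theorem 12.** *A stationary, mean-square continuous second-chaos process $(X_t)_{t\in\mathbb R}$ is Markov if and only if one of the following holds:*

1. *$X_t=X_0$ almost surely, for every $t$;*
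2. *$X$ has the law of $\sigma(|U_t|^2-d)$, where $\sigma\neq0$, $d\ge1$ is an integer, and the $d$ coordinates of $U$ are independent centered Ornstein–Uhlenbeck processes with a common covariance $e^{-\alpha|t|/2}$, $\alpha>0$.*

*In particular, no such Markov process, sampled at equally spaced times, has the law of the stationary solution of (1).*

**Proof.** Both processes are Markov, the second by rotation invariance. Conversely, let $X$ be Markov, with autocorrelation $\rho$. Theorem 7 applies to each sequence $(X_{nh})_n$, and gives $\rho(nh)=\rho(h)^n$ for $n\geq1$. By continuity, $\rho(t)=e^{-\alpha|t|}$ for some $\alpha\ge0$. If $\alpha=0$, we are in case 1.

Let $\alpha>0$, let $\Lambda$ be the multiset of coefficients of $X_0$, and pick $\lambda\in\Lambda$. Since $\Lambda$ can accumulate only at $0$, we have $e^{-\alpha h}\lambda\notin\Lambda$ for all small $h>0$. This excludes (M1) and (M2). So $(X_{nh})_n$ has the law of (M3) with $a=e^{-\alpha h}$, and $(\sigma,d)$ is determined by $\Lambda$. Letting $h\to0$, mean-square continuity identifies all finite-dimensional laws with those of case 2.

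For the last assertion, the stationary solution of (1) is i.i.d. when $a=0$. When $a\ne0$, it is not constant in time and its marginal has infinitely many coefficients. Neither description fits case 1 or case 2. ∎

**Remark 13.** For $0<a<1$, a Markov interpolation of (1) does exist outside the chaos. A second-chaos law is a limit of sums of independent centered and scaled gamma variables, so it is self-decomposable. It is therefore the stationary law of an equation $dV_t=(\log a)V_t\,dt+d\xi_t$, for some Lévy process $\xi$ [13, Section 17]. Apply this to the marginal of (1). At integer times, $V$ is an AR(1) sequence with the same coefficient and the same marginal as (1). Since this marginal has a nonvanishing characteristic function, the noise laws agree as well. By Theorem 12, $V$ does not have the law of a second-chaos process, although its restriction to $\mathbb Z$ does.
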